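# THE ERROR THRESHOLD AND THE EXACT UNIFORM CONVERGENCE EXPONENT OF GENETIC PARTICLE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – We study selection-mutation flows with a fixed mutation kernel on an arbitrary measurable space and time dependent fitness functions with values in $[1,\kappa]$. The kernel is assumed to be strongly mixing under an invariant law. Let $\rho$ be the exponential rate at which the mutation chain can remain in rare sets. If $\kappa\rho<1$, the flow forgets its past exponentially fast and its $N$-particle approximation converges uniformly in time. If $\kappa\rho>1$, both properties fail in the worst case over fitness sequences.

Below the threshold we find the exact worst-case convergence exponent. It can be smaller than $1/2$, even for the reflected random walk. We also characterize the kernels for which exponential stability holds uniformly over all initial laws and all such fitness sequences.

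*Keywords:* Feynman–Kac formulae; Asymptotic stability; Genetic algorithms; Particle filters; Error threshold

*AMS classification:* 60J05; 60K35; 65C35; 93E11; 92D15

**RÉSUMÉ.** – Pour un noyau de mutation fortement mélangeant et des fonctions d'adaptation à valeurs dans $[1,\kappa]$, nous déterminons le seuil de sélection qui gouverne, dans le pire cas, la stabilité du flot et la convergence uniforme en temps de son approximation particulaire. Sous ce seuil, nous obtenons l'exposant exact de convergence.

## 1. Introduction

This paper determines how much selection a mutation kernel can withstand before the associated measure valued process stops forgetting its past. It also determines how accurately a finite population follows that process over an infinite horizon.

Let $K$ be a Markov kernel on a measurable space $(E,\mathcal E)$ and let $\kappa>1$. Write $\mathcal G_\kappa$ for the set of sequences $g=(g_n)_{n\ge0}$ of measurable functions with $1\le g_n\le\kappa$. An initial law $\pi_0\in\mathcal P(E)$ generates the flow

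$$\pi_{n+1}(f)=\frac{\pi_n(g_n\,Kf)}{\pi_n(g_n)}.\tag{1}$$

We denote by $\phi_{p,n}$ the map that carries $\pi_p$ to $\pi_n$.

In genetics, (1) is the infinite population model with fitness $g_n$ and mutation $K$. In filtering, $K$ is the signal kernel, $g_n$ is a multiple of the likelihood of the $n$th observation, and $\kappa$ bounds the likelihood ratios. The flow also gives the law of a killed Markov chain conditioned on survival.

The genetic algorithm, or bootstrap particle filter, replaces $\pi_n$ by the empirical measure $\pi_n^N$ of $N$ particles. At time $0$ they are independent with law $\pi_0$. Given the past, the particles at time $n+1$ are independent with law $\phi_{n,n+1}(\pi_n^N)$.

Del Moral and Guionnet [7] proved exponential stability of (1) when $K$, or one of its powers, has a density bounded above and below. They deduced a time-uniform particle estimate with an exponent smaller than $1/2$. They singled out as the central issue the assumptions that the fitness functions and the kernel must satisfy.

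Later work has given sufficient conditions. The rate $N^{-1/2}$ holds under two-sided mixing [6,8], and under a smallness condition on Dobrushin's coefficient [11]. Without uniform mixing, van Handel [13] obtained convergence in time average under a tightness assumption, and [9,18] bound the asymptotic variance uniformly in time. The preprint [20] obtains the rate $N^{-1/2}$ for time-homogeneous models under Lyapunov conditions and a lower bound on the ground state. Necessary and sufficient conditions for the stability of one given semigroup appear in [2,4]. They are expressed through that semigroup, and not through $K$.

We give a sharp criterion in terms of $K$. Let $\lambda$ be an invariant probability measure of $K$. Let $\mathcal I\subset\mathcal P(E)$ be a convex set of initial laws containing $\lambda$. The main examples are $\{\lambda\}$ and $\mathcal P(E)$. Define the *memory* of the flow and the *uniform error* of the algorithm by

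$$\Delta_T=\sup_{g,\pi_0,p}\|\pi_{p+T}-\phi_{p,p+T}(\lambda)\|_{tv},\qquad e_N=\sup_{g,\pi_0,n,f}E|\pi_n^N(f)-\pi_n(f)|.$$

The suprema are over $g\in\mathcal G_\kappa$, $\pi_0\in\mathcal I$, $p,n\ge0$ and measurable $f:E\to[0,1]$. Our only ergodicity assumption is strong mixing in the sense of Rosenblatt:

**(M)** $\quad d(m):=\sup_{0\le f\le1}\lambda\big(|K^mf-\lambda(f)|\big)\to0$ as $m\to\infty$.

Every aperiodic positive Harris chain satisfies (M). We shall see that (M) is necessary for $\Delta_T\to0$.

Let $X$ be the Markov chain with kernel $K$. Let $\mathcal A_\delta$ be the set of sequences $A=(A_k)_{k\ge0}$ in $\mathcal E$ with $\lambda(A_k)\le\delta$ for all $k$. Put

$$\rho=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mu\in\mathcal I,\,A\in\mathcal A_\delta}P_\mu(X_k\in A_k,\ 0\le k<n)^{1/n}.$$

**THEOREM 1.1.** – *Assume* (M).

1. *If $\kappa\rho<1$, then $\Delta_T\to0$ exponentially fast and $e_N=O(N^{-\alpha})$ for some $\alpha>0$.*
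2. *If $\kappa\rho>1$, then for every $T$ and every $N$,*
$$\min(\Delta_T,e_N)\ge c_*:=\frac{\kappa\rho-1}{\kappa-1}.$$

If $\rho$ is read as the probability of copying a genome without error, $\kappa\rho=1$ is Eigen's error threshold and $c_*$ is the equilibrium frequency of his master sequence [10]. Kingman's condensation [16] is a related phenomenon. Theorem 1.1 shows that this mechanism is the only obstruction to stability, and also to uniform convergence.

To identify the exponent, associate with $A\in\mathcal A_\delta$ the operators

$$R_{p,n}=(\kappa1_{A_p}K)\cdots(\kappa1_{A_{n-1}}K),\qquad R_{n,n}=Id.$$

For $s\ge1$ set

$$\Theta_s=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\mu\in\mathcal I,\,A\in\mathcal A_\delta,\,p\le n}\Big[\mu R_{0,p}\big((R_{p,n}1)^s\big)\Big]^{1/n},\qquad s_*=\sup\{s\ge1:\Theta_s<1\}.$$

The function $R_{p,n}1$ is the expected progeny of a lineage that stays in the rare sets and enjoys the largest possible advantage. Thus $s_*$ is a critical moment of this progeny.

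**THEOREM 1.2.** – *Assume* (M) *and $\kappa\rho<1$. Then $s_*>1$, and:*

1. *$e_N=O(N^{-(1-1/s)})$ for every $s\in(1,2]$ with $s<s_*$;*
2. *if $e_N=O(N^{-\alpha})$ with $0<\alpha<1$, then $\alpha\le1-1/s_*$.*

*Consequently, provided that $0<\lambda(B)<1$ for some $B$,*

$$\liminf_{N\to\infty}\frac{\log(1/e_N)}{\log N}=\min\Big(\frac12,\ 1-\frac1{s_*}\Big).$$

All three regimes occur for the reflected random walk started in equilibrium (Example 2). As $\kappa$ grows, the error is first of order $N^{-1/2}$, then has an explicit smaller exponent, and finally does not tend to zero.

When all initial laws are allowed, as in [7], the intermediate regime disappears. Put

$$\chi_n=\lim_{\delta\downarrow0}\sup\{K^n(x,B):x\in E,\ \lambda(B)\le\delta\},\qquad r(K)=\lim_n\chi_n^{1/n}.$$

The limit exists by Section 2.4. Quantities of this kind go back to Doeblin and are used to compute essential spectral radii [15,19].

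**THEOREM 1.3.** – *For any Markov kernel $K$ and any $\kappa>1$, the following are equivalent.*

1. *There are $C<\infty$ and $\beta<1$ with $\|\phi_{0,n}(\mu)-\phi_{0,n}(\nu)\|_{tv}\le C\beta^n$ for all $n$, all $\mu,\nu\in\mathcal P(E)$ and all $g\in\mathcal G_\kappa$.*
2. *$K$ is uniformly ergodic and $\kappa\,r(K)<1$.*

*In that case $e_N=O(N^{-1/2})$ for $\mathcal I=\mathcal P(E)$. If instead $K$ has an invariant law $\lambda$ and $\kappa r(K)>1$, there are $g\in\mathcal G_\kappa$ and $\mu\in\mathcal P(E)$ for which $\|\phi_{0,n}(\mu)-\phi_{0,n}(\lambda)\|_{tv}\not\to0$.*

These results concern the worst case over fitness sequences. In filtering, the upper bounds therefore hold for every observation record whose likelihood ratios are at most $\kappa$. The lower bounds say nothing about typical records of a correctly specified model, for which stability holds much more generally [14]. The critical case $\kappa\rho=1$ of Theorem 1.1 is not decided here.

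### 1.1. Notations and terminology

We write $\|\mu\|_{tv}=\sup_{0\le f\le1}|\mu(f)|$ and

$$Q_{p,n}=(g_pK)\cdots(g_{n-1}K),\qquad\text{so that}\qquad\phi_{p,n}(\mu)=\frac{\mu Q_{p,n}}{\mu Q_{p,n}1}.$$

A fitness function equal to $1$ is called *neutral*. A sequence of finite nonnegative measures is *dominated* if $\sigma_{k+1}\le\kappa\,\sigma_kK$ for all $k$. Every flow (1) is dominated.

The letter $C$ denotes finite constants that may change from line to line. They may depend on $K$, $\kappa$, $\mathcal I$ and on fixed exponents. They never depend on $g$, on $\pi_0\in\mathcal I$, on the times or on $N$.

Section 2 treats the limiting system and computes $\rho$ and $s_*$ in examples. Section 3 treats the particle system. It ends by showing that, for $\mathcal I=\{\lambda\}$, the worst case is attained by a single fitness sequence.

## 2. Asymptotic stability theorems

### 2.1. Introduction

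We first check that (M) is necessary. Take $\pi_0=\lambda$, $g_0=1+(\kappa-1)1_B$, and all other $g_n$ neutral. The definition of $\Delta_T$, with $p=1$, gives

$$\big|\lambda\big(1_B(K^{T+1}f-\lambda(f))\big)\big|\le\frac{\kappa}{\kappa-1}\Delta_T .$$

Hence $d(T+1)\le2\kappa\Delta_T/(\kappa-1)$.

Next, $\Theta_1=\kappa\rho$. The bound $R_{p,n}1\le\kappa^n$ and Hölder's inequality give, for $t\ge s\ge1$ and $0<w<1$,

$$\Theta_t\le\kappa^{t-s}\Theta_s,\qquad\Theta_{1-w+ws}\le\Theta_1^{1-w}\Theta_s^{w}.\tag{2}$$

So if $\kappa\rho<1$, then $s_*>1$ and $\Theta_s<1$ for all $s\in[1,s_*)$.

Our main tool is a last exit decomposition in which the rare sets are chosen from the measures being estimated.

**LEMMA 2.1.** – *Let $\sigma_0,\dots,\sigma_n$ be dominated and let $M_0,\dots,M_{n-1}>0$. There are sets $A_k$ with $\lambda(A_k)\le\sigma_k(1)/M_k$ such that*

$$\sigma_n\le\sigma_0R_{0,n}+\kappa\sum_{k=1}^nM_{k-1}\,\lambda R_{k,n}.$$

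*Proof.* – By the Hahn decomposition there is a set $A_k$ with $\sigma_k\ge M_k\lambda$ on $A_k$ and $\sigma_k\le M_k\lambda$ on its complement. The first inequality bounds $\lambda(A_k)$. The second, together with $\lambda K=\lambda$, gives

$$\sigma_{k+1}\le\sigma_kR_{k,k+1}+\kappa M_k\lambda .$$

Now iterate. □

### 2.2. Below the threshold

Assume (M) and $\kappa\rho<1$. Fix $q\in(1,s_*)$ and $\theta\in(\Theta_q,1)$. For a small enough $\delta\in(0,1]$, fixed throughout this subsection, the quantity

$$\|\sigma\|_\star=\sup_{0\le p\le n}\ \sup_{A\in\mathcal A_\delta}\theta^{-n}\,\sigma R_{0,p}\big((R_{p,n}1)^q\big)$$

is bounded on $\mathcal I$. On nonnegative measures it is monotone, subadditive and homogeneous, and $\sigma(1)\le\|\sigma\|_\star$. Concatenating two sequences of sets shows that

$$\|\sigma R_{0,k}\|_\star\le\theta^k\|\sigma\|_\star\qquad(A\in\mathcal A_\delta).\tag{3}$$

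**LEMMA 2.2.** – *There are a constant $C_1$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that every dominated sequence with masses at most $m$ satisfies*

$$\|\sigma_n\|_\star\le\theta^n\|\sigma_0\|_\star+C_1m,\qquad\sigma_n(B)\le\theta^n\|\sigma_0\|_\star+m\,\omega(\lambda(B)).\tag{4}$$

*Moreover $\|\mu K^T-\lambda\|_{tv}\to0$ as $T\to\infty$, uniformly on each ball $\mathcal B_\Lambda=\{\mu\in\mathcal P(E):\|\mu\|_\star\le\Lambda\}$.*

*Proof.* – Apply Lemma 2.1 with $M_k=m/\delta$. Use (3) and the bound $\lambda R_{k,n}1_B\le\kappa^{n-k}\lambda(B)$. This gives (4) with

$$C_1=\frac{\kappa\|\lambda\|_\star}{\delta(1-\theta)},\qquad\omega(t)=\frac\kappa\delta\sum_{\ell\ge0}\min\big(\kappa^\ell t,\ \theta^\ell\|\lambda\|_\star\big).$$

Now let $\mu\in\mathcal B_\Lambda$. The measure $\mu K^n$ is at most $M\lambda$ outside a set of $\lambda$-measure at most $1/M$. By (4), it gives that set a mass at most $\theta^n\Lambda+\omega(1/M)$. Therefore

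$$\|\mu K^{n+j}-\lambda\|_{tv}\le\theta^n\Lambda+\omega(1/M)+M\,d(j).$$

Choose $n$ and $M$ large, and then $j$. □

In particular, all the measures $\pi_n$ with $\pi_0\in\mathcal I$ lie in one ball. We turn to the functions

$$H_{p,n}=\frac{Q_{p,n}1}{\lambda Q_{p,n}1}.$$

**LEMMA 2.3.** – *The following hold uniformly in $g\in\mathcal G_\kappa$ and $p\le n$.*

1. *$\sigma(H_{p,n}^q)\le C\|\sigma\|_\star$ for every nonnegative measure $\sigma$.*
2. *For every $\varepsilon>0$ there is $c>0$ with $\lambda(H_{p,n}<c)\le\varepsilon$.*
3. *For every $\Lambda$ there is $c_\Lambda>0$ with $\mu(H_{p,n})\ge c_\Lambda$ for all $\mu\in\mathcal B_\Lambda$.*

*Proof.* – Write $H_k=H_{k,n}$. By invariance of $\lambda$, the ratio $\lambda Q_{k,n}1/\lambda Q_{k+1,n}1$ lies in $[1,\kappa]$. Hence

$$\kappa^{-1}KH_{k+1}\le H_k\le\kappa KH_{k+1}.\tag{5}$$

The sets $A_k=\{H_k>1/\delta\}$ have measure at most $\delta$, and $H_k\le\delta^{-1}+R_{k,k+1}H_{k+1}$. Since $H_n=1$,

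$$H_p\le\delta^{-1}\sum_{k=p}^nR_{p,k}1 .$$

We have $\sigma((R_{p,k}1)^q)\le\theta^{k-p}\|\sigma\|_\star$, so Minkowski's inequality proves 1.

If $n-p\le j$, then $H_p\ge\kappa^{-j}$. Otherwise (5) gives $H_p\ge\kappa^{-j}K^jH_{p+j}$. Truncating $H_{p+j}$ at level $M$ and using 1, we get

$$\lambda\big(|K^jH_{p+j}-1|\big)\le M\,d(j)+CM^{1-q}.$$

Choose $M$ and $j$ so that the right side is at most $\varepsilon/2$. Markov's inequality proves 2 with $c=\kappa^{-j}/2$.

For 3, choose $\varepsilon$ with $\omega(\varepsilon)\le1/4$, take $c$ from 2, and choose $j$ with $\theta^j\Lambda\le1/4$. The case $n-p\le j$ is again immediate. Otherwise (4) gives $\mu K^j(H_{p+j}\ge c)\ge1/2$, and so $\mu(H_p)\ge\kappa^{-j}c/2$. □

The next proof is a Doeblin coupling weighted by future survival, an idea also used in [2,4].

**PROPOSITION 2.4.** – *For every $\Lambda$ there are $C_\Lambda<\infty$ and $\beta<1$ such that, for all $g\in\mathcal G_\kappa$ and $\mu,\mu'\in\mathcal B_\Lambda$,*

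$$\|\phi_{p,n}(\mu)-\phi_{p,n}(\mu')\|_{tv}\le C_\Lambda\beta^{n-p}.$$

*In particular $\Delta_T\to0$ exponentially fast.*

*Proof.* – We may assume $\Lambda\ge4C_1$. Fix $g$ and $n$, and let $D_p$ be the supremum of the left side over $\mathcal B_\Lambda$. Choose $T$ with $\theta^T\le1/4$ and $\|\mu K^T-\lambda\|_{tv}\le\varepsilon_0$ on $\mathcal B_\Lambda$, where $\varepsilon_0$ is a small constant.

Suppose $p+T\le n$. Put

$$H=H_{p+T,n},\qquad\nu=\mu K^T\wedge\mu'K^T\wedge\lambda .$$

Then $(\lambda-\nu)(1)\le2\varepsilon_0$. Since $\lambda(H)=1$ and $\lambda(H^q)\le C$, Hölder's inequality gives $\nu(H)\ge1/2$ if $\varepsilon_0$ is small enough.

The measure $\tilde\mu=\phi_{p,p+T}(\mu)$ satisfies

$$\tilde\mu\ge\kappa^{-T}\nu,\qquad\|\tilde\mu\|_\star\le\Lambda/2,\qquad\tilde\mu(H)\le C_2,$$

where $C_2\ge1$ depends only on $\Lambda$ and the model. Set

$$\varepsilon=\frac{\kappa^{-T}}{4C_2},\qquad t=\varepsilon\,\frac{\tilde\mu(H)}{\nu(H)}\le\frac{\kappa^{-T}}2,\qquad\mu_1=\frac{\tilde\mu-t\nu}{1-t\nu(1)} .$$

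Then $\mu_1$ is a probability measure with $\mu_1\le2\tilde\mu$, so $\mu_1\in\mathcal B_\Lambda$. By the choice of $t$,

$$\phi_{p,n}(\mu)=\varepsilon\,\frac{\nu Q_{p+T,n}}{\nu Q_{p+T,n}1}+(1-\varepsilon)\,\phi_{p+T,n}(\mu_1).$$

The same decomposition holds for $\mu'$, with the same first term. Hence $D_p\le(1-\varepsilon)D_{p+T}$, and the result follows by iteration. □

### 2.3. Above the threshold

For a sequence of sets $A$, write $g^A_k=1+(\kappa-1)1_{A_k}$. The corresponding flow satisfies

$$\prod_{k<\ell}\big(1+(\kappa-1)\pi_k(A_k)\big)=\pi_0Q_{0,\ell}1\ge\kappa^\ell P_{\pi_0}(X_k\in A_k,\ k<\ell).\tag{6}$$

This forces the flow to condense on the sets $A_k$. To defeat the particle system as well, we need sets whose *total* measure is small.

**LEMMA 2.5.** – *Assume $\kappa\rho>1$ and $0<c<c_*$. For all $\delta>0$ and $T\ge0$ there are $\pi_0\in\mathcal I$, $n\ge T$ and sets $B_0,\dots,B_n$ such that*

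$$\sum_{k\le n}\lambda(B_k)\le\delta,\qquad\sum_{k\le n}\pi_0K^k(B_k)\le\delta,$$

*and the flow with fitness $g^B$ satisfies $\pi_n(B_n)>c$.*

*Proof.* – We first record a consequence of (6). Suppose that $\kappa r>1+(\kappa-1)c$, and that the probability in (6) is at least $\ell^{-2}r^\ell$. If $\ell$ is large in terms of $T,r,c,\kappa$, then

$$\pi_n(A_n)>c\quad\text{for some }T\le n<\ell.\tag{7}$$

Indeed, the product in (6) would otherwise be at most $\kappa^T(1+(\kappa-1)c)^\ell$.

Fix $0<r<\rho$ and $\delta>0$. We claim that, for arbitrarily large $\ell$, there are $\mu\in\mathcal I$ and sets $B_k$ with

$$\sum_{k<\ell}\lambda(B_k)\le\delta,\qquad P_\mu(X_k\in B_k,\ k<\ell)\ge r^\ell.\tag{8}$$

Suppose that (8) fails for all $\ell\ge\ell_0$, and choose $\kappa'\in(1/\rho,1/r)$. Apply (7) with $\kappa'$ in place of $\kappa$, using the definition of $\rho$. We obtain $c'>0$ with the following property. For every $\varepsilon>0$ there are a flow with fitness in $\mathcal G_{\kappa'}$ started in $\mathcal I$, a time $n\ge\max(\ell_0,1/\varepsilon)$, and a set $B$, such that $\lambda(B)\le\varepsilon$ and $\pi_n(B)>c'$.

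Apply Lemma 2.1 to this flow, with $\kappa'$ and with $M_k=2(n-k)^2/\delta$. The resulting sets have total measure at most $\delta$. The failure of (8) therefore gives

$$c'\le(\kappa'r)^n+\frac{2\kappa'}{\delta}\sum_{\ell\ge0}(\ell+1)^2(\kappa')^\ell\min\big(\varepsilon,\ r^{\ell-\ell_0}\big).$$

Since $\kappa'r<1$, the right side tends to $0$ with $\varepsilon$. This contradiction proves (8).

Finally, take $r<\rho$ with $\kappa r>1+(\kappa-1)c$. Use (8) with $\delta/2$ and with $\ell$ large, and put $\pi_0=(1-\ell^{-2})\lambda+\ell^{-2}\mu$. Then

$$\sum_{k<\ell}\pi_0K^k(B_k)\le\delta/2+1/\ell\le\delta,$$

and (7) applies. □

In Lemma 2.5 we have $\phi_{n-T,n}(\lambda)(B_n)\le\kappa^T\delta$. Hence $\Delta_T\ge c-\kappa^T\delta$. Letting $\delta\downarrow0$ and $c\uparrow c_*$ proves the bound on $\Delta_T$ in Theorem 1.1(2).

### 2.4. Arbitrary initial laws

*Proof of Theorem 1.3.* – Suppose that $K$ has an invariant law $\lambda$, and take $\mathcal I=\mathcal P(E)$. Put

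$$v_n(\delta)=\sup_{x\in E,\,A\in\mathcal A_\delta}P_x(X_k\in A_k,\ k<n),\qquad v_n=v_n(0+).$$

These quantities are submultiplicative in $n$. Therefore

$$\rho=\inf_{n,\delta}v_n(\delta)^{1/n}=\lim_nv_n^{1/n},\qquad v_n\ge\rho^n.$$

Clearly $v_{n+1}\le\chi_n$. Conversely, if $\lambda(B)\le\delta^2$, the sets $A_k=\{K^{n-k}1_B>\delta\}$ have measure at most $\delta$, and $K^n(x,B)\le v_n(\delta)+n\delta$. Thus $\chi_n\le v_n$. It follows that $r:=r(K)$ exists and equals $\rho$.

Assume 2. Then (M) holds, and Proposition 2.4 gives 1. Moreover

$$\mu R_{0,p}\big((R_{p,n}1)^s\big)\le\kappa^pv_p(\delta)\,\big(\kappa^{n-p}v_{n-p}(\delta)\big)^s,$$

so $s_*=\infty$. The rate $N^{-1/2}$ then follows from Theorem 1.2(1), proved in Section 3.

Assume 1. The neutral sequence shows that $K$ is uniformly ergodic. Since $\mu Q_{0,n}1=\prod_{k<n}\phi_{0,k}(\mu)(g_k)$, statement 1 also gives $Q_{0,n}1\le C\,\lambda Q_{0,n}1$ on $E$. For $g=g^A$ with $A\in\mathcal A_\delta$, we deduce

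$$\kappa^nP_x(X_k\in A_k,\ k\le n)\le Q_{0,n}1_{A_n}(x)\le C\,(1+n\kappa^n\delta)\,(\beta^n+\kappa^n\delta).$$

Letting $\delta\downarrow0$ gives $\kappa^nr^{n+1}\le C\beta^n$ for all $n$. Hence $\kappa r\le\beta<1$.

Suppose finally that $\kappa r>1$. For each $n\ge1$ choose a point $x_n$ and sets $A^n_k$, $k<n$, such that

$$\lambda(A_k^n)\le(2\kappa)^{-n},\qquad P_{x_n}(X_k\in A_k^n,\ k<n)\ge r^n/2 .$$

Put $A_k=\bigcup_{n>k}A_k^n$, $g=g^A$ and $\mu=\sum_{n\ge1}\delta_{x_n}/(n(n+1))$. By (6), $\limsup_k\phi_{0,k}(\mu)(A_k)\ge c_*$. On the other hand, $\phi_{0,k}(\lambda)(A_k)\le\kappa^k\lambda(A_k)\le2^{-k}$. □

In particular, statement 1 holds for every $\kappa$ exactly when $K$ is uniformly ergodic and $r(K)=0$. The two-sided conditions of [7] imply $K^m(x,\cdot)\le C\lambda$ for some $m$, and hence $r(K)=0$.

### 2.5. Applications

We give two ways of evaluating the indices.

**PROPOSITION 2.6.** – *Let $s\ge1$, $\theta\in(0,1)$, $V:E\to[1,\infty)$ and $S\in\mathcal E$. Suppose that*

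- *$\kappa KV\le\theta V$ and $\kappa K(V^s)\le\theta V^s$ outside $S$;*
- *$\sup_{x\in S}K(1_BV^s)(x)\to0$ as $\lambda(B)\to0$;*
- *$\sup_{\mu\in\mathcal I}\mu(V^s)<\infty$.*

*Then $\Theta_s\le\theta$. In particular, if $s=2$ and* (M) *holds, then $e_N=O(N^{-1/2})$.*

*Proof.* – If $\lambda(B)$ is small, then $\kappa K(1_BV^t)\le\theta V^t$ on all of $E$, for $t=1$ and $t=s$. By induction, for small $\delta$, $A\in\mathcal A_\delta$ and $p<n$,

$$R_{p,n}1\le\kappa\,\theta^{n-p-1}1_{A_p}V,\qquad R_{0,p}(1_{A_p}V^s)\le\theta^pV^s .$$

Hence $\mu R_{0,p}((R_{p,n}1)^s)\le C\theta^n$. The case $p=n$ follows from the first inequality alone.

If $s=2$, then $\kappa\rho=\Theta_1\le\Theta_2<1$, and $s_*>2$ by (2). Theorem 1.2(1) applies. □

For reversible kernels, $\rho$ is a tail norm of the type studied in [12].

**PROPOSITION 2.7.** – *If $K$ is reversible with respect to $\lambda$ and $\mathcal I=\{\lambda\}$, then*

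$$\rho=\lim_{\delta\downarrow0}\ \sup_{\lambda(B)\le\delta}\|1_BK1_B\|_{L^2(\lambda)\to L^2(\lambda)} .$$

*Proof.* – We have

$$P_\lambda(X_k\in A_k,\ k<n)\le\prod_{k<n-1}\|1_{A_k}K1_{A_{k+1}}\| .$$

Replacing both sets in each factor by their union proves the upper bound.

Conversely, let $U=1_BK1_B$ and $t=\limsup_n\|U^n1\|_2^{1/n}$. For bounded $f$ we have $|U^nf|\le\|f\|_\infty U^n1$, so the spectral measure of $f$ is carried by $[-t,t]$. Bounded functions are dense, hence $\|U\|\le t$. It remains to note that $\|U^n1\|_2^2=P_\lambda(X_k\in B,\ k\le2n)$ for $n\ge1$. □

*Example 1.* – Let $\lambda$ be nonatomic and $K=\gamma\,Id+(1-\gamma)P$ with $0\le\gamma<1$. Assume that $P$ preserves $\lambda$, satisfies (M), and obeys $P(x,\cdot)\le M\lambda$. Then $K$ satisfies (M), and

$$\gamma\,1_B(x)\le K(x,B)\le\gamma+M\lambda(B).$$

Thus $\rho=\gamma$ for every $\mathcal I$, and $s_*=\infty$ when $\kappa\gamma<1$. The threshold is $1/\gamma$, however slowly $P$ mixes.

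*Example 2.* – Let $E=\mathbb N$, with $K(x,x+1)=a$ and $K(x,(x-1)_+)=b=1-a$, where $0<a<b$. This chain is reversible with $\lambda(x)\propto(a/b)^x$, and it satisfies (M). Take $\mathcal I=\{\lambda\}$ and put $\kappa_c=1/(2\sqrt{ab})$. For $1<\kappa<\kappa_c$, let $1<z_-<z_+$ be the roots of $\kappa(az+b/z)=1$, so that $z_-z_+=b/a$. We claim that

$$\rho=2\sqrt{ab},\qquad s_*=\frac{\log z_+}{\log z_-}\quad(1<\kappa<\kappa_c).$$

If $1\le s<\log z_+/\log z_-$, choose $z$ with $z_-<z\le z^s<z_+$. Proposition 2.6 with $V(x)=z^x$ and $S=\{0\}$ gives $\Theta_s<1$.

Conversely, suppose that $\Theta_s<1$, for an arbitrary $\kappa>1$. Take $A_k=\{L+1,L+2,\dots\}$ for all $k$, with $L$ large, and put $w_j=R_{0,j}1$. For $y>L$, reversibility gives $\lambda R_{0,j}(\{y\})=\lambda(y)w_{j+1}(y)/\kappa$. Also $w_j\ge w_{j+1}/\kappa$. The definition of $\Theta_s$, with $p=j$ and $n=2j$, therefore yields

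$$\lambda(y)\,w_{j+1}(y)^{1+s}\le C\theta^{2j}$$

for some $\theta<1$. Let $\zeta$ be the hitting time of $0$. Since $w_j(L+x)=\kappa^jP_x(\zeta\ge j)$, summation over $j$ gives

$$E_x(\kappa^\zeta)\le C\,(b/a)^{x/(1+s)}\qquad(x\ge1).$$

The left side equals $z_-^x$ for $\kappa<\kappa_c$ and is infinite for $\kappa>\kappa_c$. This proves the claim.

Put $\kappa_1=\big((a^2b)^{1/3}+(ab^2)^{1/3}\big)^{-1}$. Theorems 1.1 and 1.2 give the following picture.

| Selection strength | Worst-case uniform error |
|---|---|
| $1<\kappa<\kappa_1$ | of order $N^{-1/2}$ |
| $\kappa_1\le\kappa<\kappa_c$ | exponent $1-\log z_-/\log z_+$ |
| $\kappa>\kappa_c$ | at least $c_*$ for every $N$ |

An analogous ratio of two characteristic exponents governs the fluctuations of semipushed fronts [3,17].

## 3. Uniform convergence of the genetic algorithm

Let $\mathcal F_k$ be generated by the particles up to time $k$, with $\mathcal F_{-1}$ trivial. Let $\eta_k$ be the conditional law of a particle at time $k$ given $\mathcal F_{k-1}$. Thus $\eta_0=\pi_0$ and $\eta_k=\phi_{k-1,k}(\pi^N_{k-1})$. Set

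$$\bar Q_{p,n}=\frac{Q_{p,n}}{\pi_pQ_{p,n}1},\qquad h_{p,n}=\bar Q_{p,n}1,\qquad Z_{p,k}=\prod_{j=p}^{k-1}\frac{\pi_j^N(g_j)}{\pi_j(g_j)} .$$

The variable $Z_{p,k}$ is $\mathcal F_{k-1}$-measurable, and $Z_{p,k+1}\eta_{k+1}=Z_{p,k}\pi_k^N\bar Q_{k,k+1}$. This gives the standard martingale decomposition [6]: for bounded $F$,

$$Z_{p,l}\,\pi_l^N(F)-\eta_p(\bar Q_{p,l}F)=\sum_{k=p}^lZ_{p,k}\,(\pi_k^N-\eta_k)(\bar Q_{k,l}F).\tag{9}$$

It also gives $E(Z_{p,k}\eta_k\mid\mathcal F_{p-1})=\eta_p\bar Q_{p,k}$.

### 3.1. A uniform convergence theorem

We prove Theorem 1.2(1). Fix $1<s\le2$ and $s<q<s_*$, and put $\alpha=1-1/s$. We use the notation of Section 2.2 for this $q$. Fix $n$ and $f:E\to[0,1]$, and put

$$\bar f=f-\pi_n(f),\qquad u_k=\bar Q_{k,n}\bar f .$$

By Lemmas 2.2 and 2.3, $\pi_p(H_{p,l})$ lies between two positive constants. Statements 1 and 2 of Lemma 2.3 therefore hold for $h_{p,l}=H_{p,l}/\pi_p(H_{p,l})$ as well.

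**LEMMA 3.1.** – *There is $\beta_1<1$ such that, for every nonnegative measure $\sigma$, $p\le k\le n$ and $t\in\{1,s\}$,*

$$\|\sigma\bar Q_{p,k}\|_\star\le C\|\sigma\|_\star,\qquad\sigma(|u_k|^t)\le C\beta_1^{n-k}\|\sigma\|_\star .$$

*Proof.* – The sequence $(\sigma\bar Q_{p,k})_k$ is dominated, and its masses are $\sigma(h_{p,k})\le C\|\sigma\|_\star$. The first bound follows from (4).

For the second, assume $\|\sigma\|_\star=1$. Let $\sigma'$ be the restriction of $\sigma$ to $\{u_k>0\}$ or to $\{u_k<0\}$. The probability measure $\mu=(\sigma'+\pi_k)/(\sigma'(1)+1)$ lies in a fixed ball. Since $\pi_k(u_k)=0$, Proposition 2.4 gives

$$|\sigma'(u_k)|\le2|\mu(u_k)|=2\,\mu(h_{k,n})\,|\phi_{k,n}(\mu)(f)-\pi_n(f)|\le C\beta^{n-k}.$$

This is the case $t=1$. The case $t=s$ follows by Hölder interpolation with $\sigma(|u_k|^q)\le\sigma(h_{k,n}^q)\le C$. □

An empirical measure need not lie in any ball $\mathcal B_\Lambda$, so Proposition 2.4 cannot be applied to it. We work instead with mean measures restricted to events. We restart (9) at a time when the denominator is under control.

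Choose $\varepsilon$ with $\omega(\varepsilon)\le1/8$. Then choose $c_0\in(0,1]$ such that $\lambda(h_{p,l}<2c_0)\le\varepsilon$ for all $p\le l$. For $N$ large, let $T$ be the least integer with $\max(\theta,\beta_1)^T\le1/N$, and put

$$J=\lceil\log_2N\rceil,\qquad\ell=(J+1)T+1=O(\log^2N),\qquad D=N^{\alpha/2}.$$

Define the events

$$G_p=\Big\{\eta_p(h_{p,n})\ge c_0,\ \ \max_{p\le l\le n}\eta_p(h_{p,l})\le D\Big\}\in\mathcal F_{p-1}.$$

**LEMMA 3.2.** – *Let $0\le n-p<\ell$, $\Omega\in\mathcal F_{p-1}$ and $\sigma=E(1_\Omega\eta_p)$. Then*

$$E\big(1_{\Omega\cap G_p}|\pi_n^N(\bar f)|\big)\le C\,E\big(1_\Omega|\eta_p(u_p)|\big)+C\|\sigma\|_\star N^{-\alpha}.$$

*Proof.* – We use the von Bahr–Esseen inequality [1]: martingale differences $m_k$ satisfy $E|\sum m_k|^s\le2\sum E|m_k|^s$ for $1\le s\le2$.

Put $\sigma_k=\sigma\bar Q_{p,k}=E(1_\Omega Z_{p,k}\eta_k)$. Apply the inequality to the $N$ particles, conditionally on $\mathcal F_{k-1}$. For bounded $u$ we obtain

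$$E\big(1_\Omega Z_{p,k}|(\pi_k^N-\eta_k)(u)|^s\big)\le8N^{1-s}\sigma_k(|u|^s).\tag{10}$$

Hölder's inequality for the measure $1_\Omega Z_{p,k}\,dP$ then gives

$$E\big(1_\Omega Z_{p,k}|(\pi_k^N-\eta_k)(u)|\big)\le8N^{-\alpha}\sigma_k(1)^{1-1/s}\sigma_k(|u|^s)^{1/s}.$$

Insert this in (9), first with $F=\bar f$ and then with $F=1$. By Lemmas 2.3 and 3.1,

$$E\big(1_\Omega Z_{p,n}|\pi_n^N(\bar f)|\big)\le E\big(1_\Omega|\eta_p(u_p)|\big)+C\|\sigma\|_\star N^{-\alpha},\tag{11}$$

$$E\big(1_\Omega|Z_{p,l}-\eta_p(h_{p,l})|\big)\le C\|\sigma\|_\star\,\ell N^{-\alpha}\qquad(p\le l\le n).\tag{12}$$

In view of (11) and $|\bar f|\le1$, it remains to bound the probability of $\Omega\cap G_p\cap\{Z_{p,n}<c_0/2\}$.

By (12),

$$P\big(\Omega\cap G_p\cap\{\max_lZ_{p,l}>2D\}\big)\le C\|\sigma\|_\star\,\ell^2N^{-\alpha}/D .$$

On the rest of the event, (9) shows that the sum of the martingale differences

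$$m_k=1_\Omega\,1_{\{Z_{p,k}\le2D\}}\,Z_{p,k}\,(\pi_k^N-\eta_k)(h_{k,n}),\qquad p\le k\le n,$$

is less than $-c_0/2$. By (10) and the von Bahr–Esseen inequality, this has probability at most

$$C\|\sigma\|_\star\,\ell\,(D/N)^{s-1}=C\|\sigma\|_\star\,\ell\,N^{-\alpha-\alpha(s-1)/2}.$$

Since $\ell=O(\log^2N)$, both probabilities are at most $C\|\sigma\|_\star N^{-\alpha}$. □

*Proof of Theorem 1.2(1).* – If $n<\ell$, apply Lemma 3.2 with $p=0$ and $\Omega$ the whole space. The event $G_0$ is certain and $\eta_0(u_0)=0$, so the bound follows.

If $n\ge\ell$, put $p_j=n-(J+1-j)T$ for $0\le j\le J$, and

$$\Omega_j=\bigcap_{i=1}^jG_{p_i}^c,\qquad r_j=P(\Omega_j),\qquad\sigma^j=E(1_{\Omega_{j-1}}\eta_{p_j})\quad(j\ge1).$$

Here $\Omega_0$ is the whole space.

We have $\eta_{k+1}\le\kappa\,\pi_k^NK$. Hence the sequence $(E\eta_k)$ is dominated, and $\|E\eta_k\|_\star\le C$ by (4). For the same reason, the sequence

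$$E(1_{\Omega_{j-1}}\eta_k),\qquad p_{j-1}\le k\le p_j,$$

is dominated. Its masses equal $r_{j-1}$, and its first term is at most $E\eta_{p_{j-1}}$. A second application of (4) gives

$$\|\sigma^j\|_\star\le C\,(r_{j-1}+1/N),\qquad\sigma^j(h_{p_j,n}<2c_0)\le C/N+r_{j-1}/8 .$$

If $\eta_p(h_{p,n})<c_0$, then $\eta_p(h_{p,n}<2c_0)>1/2$. By Markov's inequality, for $N$ large,

$$r_j\le2\,\sigma^j(h_{p_j,n}<2c_0)+C\ell\,\|\sigma^j\|_\star/D\le r_{j-1}/2+C/N .$$

Thus $r_j\le2^{-j}+C/N$. It follows that $r_J\le C/N$ and $\sum_{j=1}^J\|\sigma^j\|_\star\le C$.

The events $\Omega_{j-1}\cap G_{p_j}$, $1\le j\le J$, and $\Omega_J$ partition the probability space. Since $n-p_j\ge T$, Lemmas 3.1 and 3.2 give

$$E|\pi_n^N(\bar f)|\le r_J+C\sum_{j=1}^J\|\sigma^j\|_\star\big(\beta_1^T+N^{-\alpha}\big)\le CN^{-\alpha}.\qquad\square$$

Together with Proposition 2.4, this proves Theorem 1.1(1).

### 3.2. Lower bounds

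*End of the proof of Theorem 1.1(2).* – Take $\pi_0$, $n$ and the sets $B_k$ from Lemma 2.5. The algorithm with fitness $g^B$ can be coupled to agree with the neutral algorithm up to and including the first time $k$ at which a particle lies in $B_k$. Each neutral particle has law $\pi_0K^k$ at time $k$. Therefore

$$P\big(\pi_n^N(B_n)=0\big)\ge1-N\delta .$$

Hence $e_N\ge c\,(1-N\delta)$. Let $\delta\downarrow0$ and $c\uparrow c_*$. □

The bound on the exponent rests on the fact that a sample of size $N$ misses sets of mass much smaller than $1/N$. This principle is familiar from importance sampling [5]. The next lemma transfers it to the interacting system.

**LEMMA 3.3.** – *Let $p<n$, and suppose that fewer than $\ell$ of the functions $g_0,\dots,g_{n-1}$ are nonconstant. Suppose that $e$ bounds all the errors $E|\pi_k^N(f)-\pi_k(f)|$, $0\le f\le1$, both for $g$ and for every sequence in $\mathcal G_\kappa$ obtained by changing $g_p$. Then*

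$$8N\pi_p(B)\le1\quad\Longrightarrow\quad\pi_p(h_{p,n}1_B)\le C\ell e,$$

*where $C$ depends only on $\kappa$.*

*Proof.* – For nonnegative numbers $y_k$ we have $(1-\prod y_k)_+\le\sum(1-y_k)_+$. Since $EZ_{0,l}=1$, it follows that for $l\le n$,

$$E|Z_{0,l}-1|=2E(1-Z_{0,l})_+\le2\kappa\ell e.\tag{13}$$

By (9), $E(Z_{0,n}\mid\mathcal F_p)=Z_{0,p}\,\pi_p^N(h_{p,n})$. Jensen's inequality gives

$$E\big|(Z_{0,p}\pi_p^N-\pi_p)(Q_{p,n}1)\big|\le2\kappa\ell e\ \pi_p(Q_{p,n}1).$$

Apply this to the two sequences obtained by setting $g_p$ equal to $\kappa$, and to $1$, on $B$. These changes do not affect $\pi_p$, $\pi_p^N$ or $Z_{0,p}$, and they multiply $Q_{p,n}1$ by at most $\kappa$. The difference of the two resulting functions is

$$w=(\kappa-1)\,1_B\,KQ_{p+1,n}1\ \ge\ (1-1/\kappa)\,1_B\,Q_{p,n}1 .$$

On the event $\{\pi_p^N(B)=0\}$ we have $\pi_p^N(w)=0$. Consequently

$$P\big(\pi_p^N(B)=0\big)\,(1-1/\kappa)\,\pi_p(h_{p,n}1_B)\le4\kappa^2\ell e .$$

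Next, $E(Z_{0,p}\pi_p^N(B))=\pi_p(B)$. With (13), this gives

$$P\big(\pi_p^N(B)>0\big)\le P(Z_{0,p}<1/2)+2N\pi_p(B)\le4\kappa\ell e+1/4 .$$

If $16\kappa\ell e\le1$, the result follows. Otherwise it is trivial, since $\pi_p(h_{p,n})=1$. □

*Proof of Theorem 1.2(2).* – Suppose that $e_N=O(N^{-\alpha})$, and put $s=1/(1-\alpha)$. Apply Lemma 3.3 with $\ell=n+1$ and $N=\lfloor1/(8\pi_p(B))\rfloor$. We obtain

$$\pi_p(h_{p,n}1_B)\le C\ell\,\pi_p(B)^\alpha .$$

This holds for every $B$, the cases $\pi_p(B)=0$ and $\pi_p(B)>1/8$ being trivial. Taking $B=\{h_{p,n}>t\}$ gives $\pi_p(h_{p,n}>t)\le(C\ell/t)^s$. Since $h_{p,n}\le\kappa^{n-p}$, integration yields

$$\pi_p(h_{p,n}^s)\le C\ell^{s+1}.$$

This is also true for $p=n$.

Now take $g=g^A$ with $A\in\mathcal A_{\delta'}$. Since $R_{p,n}\le Q_{p,n}$ and $\pi_0Q_{0,p}1\ge1$,

$$\pi_0R_{0,p}\big((R_{p,n}1)^s\big)\le(\pi_0Q_{0,n}1)^s\,\pi_p(h_{p,n}^s)\le C\ell^{s+1}(\pi_0Q_{0,n}1)^s.\tag{14}$$

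By (4) and (6),

$$\log\pi_0Q_{0,n}1\le\kappa\sum_{k<n}\pi_k(A_k)\le C+\kappa\,n\,\omega(\delta').$$

Take $n$th roots in (14), let $n\to\infty$, and then let $\delta'\downarrow0$. We obtain $\Theta_s\le1$. Since $\Theta_1<1$, (2) gives $\Theta_t<1$ for all $t\in[1,s)$. Hence $s\le s_*$, that is, $\alpha\le1-1/s_*$.

Finally, if $0<\lambda(B)<1$, the binomial fluctuations of $\pi_0^N(B)$ for $\pi_0=\lambda$ bound $e_N$ below by a positive multiple of $N^{-1/2}$. This proves the last assertion of the theorem. □

### 3.3. A single fitness sequence attains the worst case

Let $\mathcal I=\{\lambda\}$. Write $e_N(g)$ for the uniform error when the fitness sequence $g$ is held fixed.

**PROPOSITION 3.4.** – *Assume* (M).

1. *If $\kappa\rho>1$, some $g\in\mathcal G_\kappa$ satisfies $e_N(g)\ge c_*$ for every $N$.*
2. *If $\kappa\rho<1$, some $g\in\mathcal G_\kappa$ satisfies $\sup_NN^\alpha e_N(g)=\infty$ for every $\alpha\in(1-1/s_*,1)$.*

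*Proof.* – Give $\mathcal G_\kappa$ the product of the discrete topologies, which is completely metrizable. The maps $g\mapsto e_N(g)$ are lower semicontinuous. By Baire's theorem, it suffices to show that the relevant open sets

$$\{g:e_N(g)>c\}\quad(0<c<c_*),\qquad\{g:\sup_NN^\alpha e_N(g)>M\}\quad(M<\infty)$$

meet every cylinder.

Fix $g_0,\dots,g_{t-1}$, and continue with neutral functions until time $t'$. Both $\pi_t$ and $E\pi_t^N$ are at most $\kappa^t\lambda$. Hence $\pi_{t'}$ and $E\pi^N_{t'}$ are within $\kappa^td(t'-t)$ of $\lambda$ in total variation.

In case 1, append at time $t'$ the block $g^B$ of Lemma 2.5. Choose $\delta$ so small, and the constant of that lemma so close to $c_*$, that the error bound of Section 3.2 exceeds $c$. As $t'\to\infty$, the flow along the block converges to the flow started from $\lambda$. The probability that a particle meets one of the sets $B_k$ at the corresponding time is at most

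$$N\big(\delta+(n+1)\,\kappa^t d(t'-t)\big).$$

So $e_N(g)>c$ for $t'$ large.

In case 2, suppose that $e_N(g)\le MN^{-\alpha}$ for all $N$ and all $g$ in the cylinder. Append at time $t'$ a block $g^A$ of length $n$. The neutral steps are not counted in Lemma 3.3. Thus (14) holds along the block, with $\pi_{t'}$ in place of $\pi_0$, with $\ell=t+n+1$, and with a constant independent of $t'$. Letting $t'\to\infty$ gives (14) for $\lambda$. As before, this forces $\alpha\le1-1/s_*$, a contradiction. □

## REFERENCES

[1] von Bahr B., Esseen C.-G., Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, Ann. Math. Statist. 36 (1965) 299–303.

[2] Bansaye V., Cloez B., Gabriel P., Marguet A., A non-conservative Harris ergodic theorem, J. London Math. Soc. 106 (2022) 2459–2510.

[3] Birzu G., Hallatschek O., Korolev K.S., Fluctuations uncover a distinct class of traveling waves, Proc. Natl. Acad. Sci. USA 115 (2018) E3645–E3654.

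[4] Champagnat N., Villemonais D., Exponential convergence to quasi-stationary distribution and $Q$-process, Probab. Theory Related Fields 164 (2016) 243–283.

[5] Chatterjee S., Diaconis P., The sample size required in importance sampling, Ann. Appl. Probab. 28 (2018) 1099–1135.

[6] Del Moral P., Feynman–Kac Formulae, Springer, New York, 2004.

[7] Del Moral P., Guionnet A., On the stability of interacting processes with applications to filtering and genetic algorithms, Ann. Inst. H. Poincaré Probab. Statist. 37 (2001) 155–194.

[8] Del Moral P., Miclo L., Branching and interacting particle systems approximations of Feynman–Kac formulae with applications to non-linear filtering, in: Séminaire de Probabilités XXXIV, Lecture Notes in Math. 1729, Springer, 2000, pp. 1–145.

[9] Douc R., Moulines E., Olsson J., Long-term stability of sequential Monte Carlo methods under verifiable conditions, Ann. Appl. Probab. 24 (2014) 1767–1802.

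[10] Eigen M., Selforganization of matter and the evolution of biological macromolecules, Naturwissenschaften 58 (1971) 465–523.

[11] Giraud F., Del Moral P., Nonasymptotic analysis of adaptive and annealed Feynman–Kac particle models, Bernoulli 23 (2017) 670–709.

[12] Gong F., Wu L., Spectral gap of positive operators and applications, J. Math. Pures Appl. 85 (2006) 151–191.

[13] van Handel R., Uniform time average consistency of Monte Carlo particle filters, Stochastic Process. Appl. 119 (2009) 3835–3861.

[14] van Handel R., The stability of conditional Markov processes and Markov chains in random environments, Ann. Probab. 37 (2009) 1876–1925.

[15] Hennion H., Quasi-compactness and absolutely continuous kernels, Probab. Theory Related Fields 139 (2007) 451–471.

[16] Kingman J.F.C., A simple model for the balance between selection and mutation, J. Appl. Probab. 15 (1978) 1–12.

[17] Tourniaire J., A branching particle system as a model of semipushed fronts, Ann. Probab. 52 (2024).

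[18] Whiteley N., Stability properties of some particle filters, Ann. Appl. Probab. 23 (2013) 2500–2537.

[19] Wu L., Essential spectral radius for Markov semigroups (I): discrete time case, Probab. Theory Related Fields 128 (2004) 255–321.

[20] A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models, Preprint, arXiv:2612.36283, 2026.
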